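# Constraint-Driven Clustering: Hardness on the Line under Variance Constraints, and a Randomized QPTAS for Planar Microaggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-Driven Clustering (CDC) partitions $n$ points into any number of clusters. It minimizes the sum of squared distances to the cluster representatives, subject to lower bounds on the size (significance) and the variance of each cluster. Ge, Ester, Jin and Davidson proved that either constraint makes the problem NP-hard in the plane. We sharpen this result for both constraints.

Under a variance constraint, CDC is already hard on the line. With means as representatives it is strongly NP-complete, and it has no efficient polynomial-time approximation scheme unless FPT = W[1]. With medoids, feasibility is NP-complete, and unless P = NP no polynomial-time algorithm achieves ratio $2^{n^\gamma}$ for any constant $\gamma$.

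With a significance constraint only and means as representatives, CDC is known as microaggregation. For this problem in the plane we give a randomized quasi-polynomial-time approximation scheme (QPTAS). It accepts any size bound as input and never violates it.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Constraints, Clustering, NP-hardness, Approximation schemes

## 1. INTRODUCTION

In many clustering tasks the user knows what an acceptable cluster looks like, but not how many clusters there should be. The CDC model of Ge et al. [12] describes such tasks by a minimum cluster size $Sig$ and a minimum cluster variance $Var$. Both of their motivating applications have natural low-dimensional cases.

**Sensor networks.** Sensors lie in the plane, and each master node should serve enough of them. The required number may grow with the network.

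**Privacy preservation.** A published group should contain many records, and their values should not be too similar. The second requirement matters even for a single attribute such as income.

Ge et al. prove NP-completeness for a significance constraint with medoids or means, and for a variance constraint with means [12, Theorems 3.1–3.3]. Their instances are planar, their reductions concern exact solutions, and their algorithm is a heuristic. This leaves open whether two dimensions are needed and whether the hardness survives approximation. We obtain three results.

(1) With a variance constraint, CDC is strongly NP-complete on the line. For medoids, even feasibility is NP-complete there, and every ratio $2^{n^\gamma}$ is NP-hard to achieve (Theorem 3.1).

(2) With a variance constraint and means, CDC on the line has no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)$ times a fixed polynomial, unless FPT = W[1] (Theorem 3.2).

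(3) With only a significance constraint and means, planar CDC has a randomized QPTAS for arbitrary $Sig$ (Theorem 4.1). Its NP-hardness therefore cannot be raised to APX-hardness unless NP has randomized quasi-polynomial-time algorithms.

Section 2 reviews earlier work. Section 3 defines the problem and proves the hardness results. Section 4 develops the approximation scheme, and Section 5 lists open questions.

## 2. RELATED WORK

**Microaggregation.** The problem is polynomial on the line [13]. In the plane it is NP-hard for $Sig=3$ [15, 12] and for every $Sig\ge4$ [18]. A polynomial-time $O(Sig^3)$-approximation appears in [9]. We know of no earlier planar approximation scheme for unbounded $Sig$. For the variance constraint, we know of no hardness result beyond [12].

**Cluster-level constraints.** Svitkina [17] gives a constant-factor approximation for lower-bounded facility location with unsquared distances. For squared distances, Arutyunova and Schmidt [1] obtain constant factors by relaxing the lower bound or assigning points more than once. Upper bounds on cluster sizes in low dimension are studied in [5, 3], and [3] also uses a flow network of small treewidth. Without size constraints, $k$-means has a polynomial-time approximation scheme in fixed dimension [6, 11].

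**Techniques.** Our main external tool is the embedding of planar metrics into small treewidth by Cohen-Addad, Le, Pilipczuk and Pilipczuk [7], who apply it to capacitated $k$-median. Squared distances are not a metric, so their application does not carry over. Our local scale is the distance to a measure of [2]. Our cell graph is a Whitney-type decomposition, with weights modeled on the nearest-neighbor metric studied in [4]. The repair step borrows from optimal transport the idea of interpolating linearly between two measures [16].

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 The CDC Problem

**Definition 1 (CDC [12]).** The input is a multiset $P$ of $n$ rational points, an integer $Sig\ge1$ and a rational $Var\ge0$. The cost of a cluster $C$ is the sum of squared distances from its points to its representative. A partition of $P$ is *feasible* if every cluster satisfies $|C|\ge Sig$ and $\mathrm{cost}(C)\ge Var\cdot|C|$. The goal is a feasible partition of minimum total cost $OPT$. The decision version asks for one of cost at most $W$.

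The representative is either the mean $\mu(C)$ or the *medoid*, a member of $C$ that minimizes the cost. For every point $z$,

$$\sum_{p\in C}|p-z|^2=\sum_{p\in C}|p-\mu(C)|^2+|C|\,|\mu(C)-z|^2. \tag{1}$$

So the medoid is a member nearest to the mean. For means, splitting a cluster never increases the cost, and a union of feasible clusters is feasible.

### 3.2 Complexity Analysis

Our first reduction starts from the following strongly NP-complete problem [14].

**Definition 2 (Distinct Numerical Matching with Target Sums).** We are given $3q$ distinct positive integers $a_i,b_i,t_i$ ($1\le i\le q$) with $\sum a_i+\sum b_i=\sum t_i$. Decide whether they can be partitioned into triples $(a_i,b_l,t_j)$ with $a_i+b_l=t_j$.

**Theorem 3.1.** *Consider CDC on the line with fixed $Sig\in\{1,2,3\}$ and with $Var$ part of the input.*

*(a) For means, the decision version is NP-complete, even for distinct integer points of polynomial magnitude.*

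*(b) For medoids, deciding whether a feasible partition exists is NP-complete under the same restriction.*

*(c) For medoids and every fixed integer $\gamma\ge1$, approximation within $2^{n^\gamma}$ is NP-hard, even when the single cluster $P$ is feasible. Here coordinates are written in binary.*

**Proof.** Membership in NP is clear. From a matching instance we build a CDC instance in three steps.

1. Let $A$ be the maximum of $q$, the given numbers, and a sufficiently large absolute constant. Put $L=A^{13}$. Put $\theta=2/3$ for means and $\theta=2$ for medoids.
2. Create *left* points $-L-a_i$, *right* points $L+b_i$, and *middle* points $c_j=\lfloor\sqrt{2L(2A-t_j)/\theta}\rfloor$.
3. With $\Gamma=2L^2+4AL$, set $Var=(\Gamma-A^9)/3$ and $W=q(\Gamma+A^9)$.

All implied constants below are absolute. We have $c_j=\Theta(A^7)$ and $\theta c_j^2=2L(2A-t_j)+O(A^7)$. The middle points are within a factor 2 of each other. Since the targets are distinct, $|c_i^2-c_j^2|=\Omega(A^{13})$ and $|c_i-c_j|=\Omega(A^6)$ for $i\ne j$.

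Write $x,y,z$ for the numbers of left, middle and right points of a cluster, and let $s=x+y+z\le3A$. Call the cluster *balanced* if $x=y=z$.

*Every cluster of a feasible partition is balanced.* For means,

$$\frac{\mathrm{cost}(C)}{s}=L^2\left[\frac{x+z}{s}-\frac{(x-z)^2}{s^2}\right]+O(A^{20}),$$

while $Var=\frac23L^2+O(A^{14})$. The bracket differs from $2/3$ by an integer multiple of $1/(3s^2)$, and $L^2/(3s^2)\ge A^{24}/27$. So the bracket is at least $2/3$, which gives $x+z\ge2y$. The values $x+z-2y$ sum to zero over all clusters, so each is zero. The bracket then forces $x=z$.

For medoids, suppose $C$ contains a middle point $c$. Measuring distances to $c$ gives $\mathrm{cost}(C)\le(x+z)L^2+2cL(x-z)+O(A^{15})$. Feasibility implies

$$\tfrac13(x+z-2y)L^2+2cL(x-z)\ge-O(A^{15}).$$

The second term is $O(A^{21})$, so $x+z\ge2y$. A cluster without middle points has $x+z>2y$. Summing over the clusters shows that each has a middle point and satisfies $x+z=2y$. As $cL=\Theta(A^{20})$, the inequality now gives $x\ge z$. Summing again gives $x=z$.

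*The cost of a balanced cluster.* Let $e(C)=\sum a_i+\sum b_l-\sum t_j$, with the sums taken over the points of $C$. These integers add up to zero over a partition. We claim that

$$\mathrm{cost}(C)=y\Gamma+2L\,e(C)+\delta(C)+O(yA^8), \tag{2}$$

where $\delta(C)=0$ if $y=1$. If $y\ge2$, then $\delta(C)\ge\Omega(A^{12})$ for means and $\delta(C)\le-\Omega(A^{13})$ for medoids.

Let $\bar c$ be the average of the middle points of $C$, and let $c$ be the smallest of them. Then $\mu(C)=\bar c/3+O(A)$, so the medoid is $c$. Expanding the squares gives

$$\mathrm{cost}(C)=2yL^2+2L\Big(\sum a_i+\sum b_l\Big)+h+O(yA^8),$$

where for means

$$h=\sum c_j^2-\tfrac13y\bar c^2=\tfrac23\sum c_j^2+\tfrac13\sum(c_j-\bar c)^2,$$

and for medoids

$$h=2yc^2+\sum(c_j-c)^2=2\sum c_j^2-\sum(c_j-c)(c_j+3c).$$

Taking $\delta(C)=h-\theta\sum c_j^2$ proves the claim.

*Equivalence.* By (2), the triples of a matching form a feasible partition of cost at most $W$.

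Conversely, take a feasible partition for means of cost at most $W$. Summing (2) gives $\sum\delta(C)=O(A^{10})$, so all clusters are triples. Each satisfies $2Le(C)\ge-O(A^9)$, hence $e(C)\ge0$. Thus all $e(C)$ vanish and the triples form a matching.

For medoids, feasibility alone gives $2Le(C)+\delta(C)\ge-O(A^{10})$. Since $\delta(C)\le0$, every $e(C)$ is nonnegative, hence zero. Then $\delta(C)\ge-O(A^{10})$ forces $y=1$. This proves (a) and (b).

For (c), let $n=3q+3$ and $Z=2^{n^\gamma}AL$. Add the points $Z-2L$, $Z$ and $Z+2L$, which form a feasible cluster of cost $8L^2$. If a matching exists, then $OPT\le4AL^2$. Otherwise every feasible partition has a cluster with both old and new points. Such a cluster costs at least $Z^2/8>2^{n^\gamma}\cdot4AL^2$. The same lower bound shows that the single cluster $P$ is feasible. □

For means we can also exclude efficient approximation schemes. We use the following problem, which is W[1]-hard with parameter $t$ [10].

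**Definition 3 (Sized Subset Sum).** Given positive integers $x_1,\dots,x_q$, $X$ and $t$, decide whether some $t$ of the $x_i$ sum to $X$.

**Theorem 3.2.** *Consider CDC on the line with means and $Sig=1$, with repeated points allowed. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)$ times a fixed polynomial in the input length, for any computable $f$.*

**Proof.** We may assume $1\le t<q$ and $X\le\sum x_i$. Put $A=\sum x_i\ge q$ and

$$w=A^4,\quad u=100q,\quad \beta=\frac{u}{u^2+1},\quad v=w+\frac{A-X}{2(q-t)},\quad \ell=\frac v\beta-\frac Xt .$$

The *light* points are $q-t$ points at $0$ and $q$ *items* at $2w+x_i$. There are $tu^2$ *heavy* points at $2w-\ell$. Set $Var=v^2$. The instance has polynomial size. Every light point lies to the right of the heavy points, at a distance between $(u-3)v$ and $(u+1)v$.

Let $F$ be a set of at most $t$ light points. Form one cluster from $F$ and all heavy points, and a second cluster from the rest. *We claim that this partition is feasible exactly when $F$ consists of $t$ items whose $x_i$ sum to $X$.*

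If $|F|<t$, the first cluster has variance at most $(t-1)(u+1)^2v^2/(tu^2)<v^2$. So let $|F|=t$. Put $Y=\sum_{p\in F}(p-2w)$, and let $\sigma^2$ be the variance of $F$. The first cluster has variance

$$\big(v-\beta(X-Y)/t\big)^2+\sigma^2/(u^2+1).$$

This is at least $v^2$ if $Y\ge X$. If $Y<X$, then $\beta(X-Y)/t\le v$, so it is at most

$$v^2-\frac{w(X-Y)}{2ut}+\frac{\sigma^2}{u^2}.$$

If $F$ contains a point at $0$, then $X-Y\ge w$ and $\sigma^2\le2w^2$. If $F$ contains only items and $Y<X$, then $X-Y\ge1$ and $\sigma^2\le A^2$. In both cases the bound is below $v^2$. So the first cluster is feasible exactly when $F$ consists of $t$ items and $Y\ge X$.

For such an $F$, the second cluster has variance

$$\Big(v-\frac{Y-X}{2(q-t)}\Big)^2+\xi,\qquad 0\le\xi\le A^2,$$

where the expression in parentheses is at least $w$. This variance is at least $v^2$ if $Y=X$. It is at most $v^2-w/q+A^2<v^2$ if $Y>X$. The claim follows.

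For a yes-instance we therefore have

$$OPT\le\big(t(u+1)^2+8q\big)v^2\le(t+0.04)u^2v^2 .$$

Now take a feasible partition of a no-instance. Let $F$ consist of the light points that share a cluster with a heavy point. Merging all clusters with heavy points, and merging all the others, preserves feasibility. Hence $|F|\ge t+1$ by the claim.

A cluster with $h\ge1$ heavy points has some number $g$ of light points, where $1\le g\le2q$. It costs at least $\frac{hg}{h+g}(u-3)^2v^2$. If all these clusters have $h\ge u^2/10$, the total cost is at least

$$(t+1)(1-20q/u^2)(u-3)^2v^2 .$$

Otherwise, a cluster with $1\le h<u^2/10$ costs at least $(u-3)^2v^2/2$. The other clusters hold at least $(t-0.1)u^2$ points, so by the variance constraint they cost at least $(t-0.1)u^2v^2$.

In either case the total is at least $(t+1/3)u^2v^2$. An approximation with $\varepsilon=1/(4t)$ therefore decides Sized Subset Sum. □

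## 4. ALGORITHM

In this section the points lie in the plane, representatives are means, $Var=0$, and $k=Sig\le n$.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, a randomized algorithm returns a feasible partition of expected cost at most $(1+\varepsilon)OPT$. It runs in time $n^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

The difficulty is that a cluster short of one point may obtain it through a long chain of cheap transfers between other clusters. Cutting such a chain can be very expensive. We model the chains by a planar graph and solve a relaxed problem, in which points may travel through this graph at a high price. We then turn their trips into actual transfers.

### 4.1 The Cell Graph

It suffices to achieve ratio $1+O(\varepsilon)$. We may assume that $n\ge2$ and that $1/\varepsilon$ is an integer at most $n$, since exhaustive search handles smaller $\varepsilon$.

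**Preprocessing.** Let $\beta$ be the least number such that joining points at distance at most $\beta$ leaves only components with at least $k$ points. If $\beta=0$, these components are optimal. Otherwise $\beta^2/2\le OPT\le n^3\beta^2$, because some optimal cluster has diameter at least $\beta$ and the components form a feasible partition.

No optimal cluster contains two points at distance more than $2n^2\beta$. We therefore solve the components for that threshold separately. Scale so that $n^3\le\beta\le2n^3$. Translate each component into $[0,\Delta]^2$, where $\Delta=\Theta(n^6)$ is a power of two, and round to integer coordinates.

The square root of the cost of a fixed partition is the norm of an orthogonal projection of the coordinate vector. Rounding thus changes it by at most $\sqrt n$. As $OPT\ge n^6/2$, it suffices to solve each rounded component with expected cost $(1+O(\varepsilon))OPT+O(n^2)$. From now on, $P$ and $OPT$ refer to one such component.

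**Local scale.** Let $\rho(x)$ be 1 plus the root mean square distance from $x$ to its $k$ nearest points of $P$. As a minimum of 1-Lipschitz functions, $\rho$ is 1-Lipschitz. For $p$ in a feasible cluster $C$ we have $(\rho(p)-1)^2\le\frac1{|C|}\sum_{p'\in C}|p-p'|^2$. Summing over an optimal partition gives

$$\sum_{p\in P}\rho(p)^2\le4\,OPT+2n. \tag{3}$$

**Cells.** Start with $[0,\Delta]^2$, and split a square of side $s$ into four whenever $\rho<4s$ at its center. The root is always split. The final closed squares are the *cells*. Comparing with the centers of a cell $Q$ and of its parent shows that its side $s_Q$ satisfies

$$s_Q\ge\tfrac14,\qquad 3s_Q\le\rho(x)\le10s_Q\quad(x\in Q). \tag{4}$$

So there are polynomially many cells, with $O(\log n)$ different sides. The sides of touching cells differ by a factor of at most 2.

The *cell graph* $G$ joins two cells that share a boundary segment by an edge of length $s_Q^2+s_{Q'}^2$. It is planar, and each edge is a shortest path between its ends. The cells meeting any curve in the square induce a connected subgraph. We write $B(x,r)$ for a closed disc.

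**Lemma 4.2.** *Let $K\ge1$. If $r\le1$, or if $B(x,2r)$ contains at most $Kk$ points of $P$, then $B(x,r)$ meets $O(K\log n)$ cells.*

**Proof.** Fix a side $s$. If $s\ge r/20$, which always holds when $r\le1$, then only $O(1)$ cells of side $s$ meet the disc. Otherwise let such a cell meet the disc at $y$. By (4) and Markov's inequality, at least $k/2$ points lie within $15s$ of $y$, and they all lie in $B(x,2r)$. Each point is within $15s$ of $O(1)$ cells of side $s$. So $O(K)$ cells of this side meet the disc. □

### 4.2 Stable Clusterings

Let $X$ be a multiset of integer points in the square, partitioned into clusters of size at least $\kappa$. An *exchange* replaces one cluster mean by a point of $X$. It then reassigns $X$ optimally to the resulting centers, giving each at least $\kappa$ elements. This reassignment is a transportation problem.

A clustering is *stable* if all clusters have fewer than $2\kappa$ elements and no exchange lowers the cost by 1 or more. Repeated splits and exchanges make any clustering stable without raising its cost, in time polynomial in $|X|$ and $\Delta$.

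**Lemma 4.3.** *In a stable clustering, suppose that $R\ge1$ and $B(x,R)$ contains at least $33\kappa$ elements. Then at least $\kappa$ of them lie in clusters whose mean is within $13R$ of $x$.*

We call these elements the *anchors* of the disc.

**Proof.** Suppose not, and move the origin to an element of the disc. Then $32\kappa$ elements of norm at most $2R$ lie in clusters whose means have norm above $12R$. For at least $4\kappa$ of them, the means lie in one sector of angle $45^\circ$. Among their clusters, let $C_0$ have the mean $c_0$ of least norm.

Since $|C_0|<2\kappa$, we can choose a set $Y$ of $|C_0|$ of these elements outside $C_0$. Let $c_y$ be the mean of the cluster of $y\in Y$. Take a uniformly random bijection from $C_0$ to $Y$, and let each element of $C_0$ take the place of its image. Assign $Y$ to the origin, which replaces $c_0$. All sizes are preserved. By (1), the expected change of cost is

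$$\sum_{y\in Y}\big(|c_0-c_y|^2+|y|^2-|y-c_y|^2\big)=\sum_{y\in Y}\big(|c_0|^2-2c_0\cdot c_y+2y\cdot c_y\big).$$

Each term is at most $|c_y|\big((1-\sqrt2)|c_0|+4R\big)\le-1$. This contradicts stability. □

Fix a stable optimal clustering of $P$, with $\kappa=k$.

**Lemma 4.4.** *The segment from any point $p$ to the mean $c$ of its optimal cluster meets $O(\log^2n)$ cells.*

**Proof.** For $x$ on the segment, put $a=|x-p|$, $b=|x-c|$ and $R=\min(a,b)/100$. Suppose $R\ge1$ and $B(x,R)$ contains at least $33k$ points. An anchor of this disc is not in the cluster of $p$, since $b>13R$. Swapping it with $p$ changes the cost by at most

$$(a+13R)^2+(b+R)^2-(a+b)^2=26aR+2bR+170R^2-2ab<0.$$

This contradicts optimality. So by Lemma 4.2, every disc $B(x,R/2)$ meets $O(\log n)$ cells. The segment is covered by $O(\log n)$ such discs and two unit discs at its ends. □

### 4.3 The Relaxed Problem

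We use the following result.

**Embedding theorem** ([7, Theorem 1.1], planar case). *Let $G$ be an edge-weighted planar graph with $\nu$ vertices, let $\Phi$ be the ratio of its largest to its smallest nonzero distance, and let $\eta>0$. A randomized polynomial-time algorithm constructs a weighted graph $H$ with $V(G)\subseteq V(H)$ and treewidth polynomial in $\log\nu$, $\log\Phi$ and $1/\eta$. For all vertices $Q,Q'$ of $G$, we always have $d_H(Q,Q')\ge d_G(Q,Q')$, and $\mathbb E\,d_H(Q,Q')\le(1+\eta)d_G(Q,Q')$.*

Let $M=\Theta(\varepsilon^{-1}\log^3n)$, with an absolute constant to be fixed in Lemma 4.8. Apply the theorem to the cell graph with $\eta=\varepsilon/(M\log^4n)$. Call an edge $QQ'$ of $G$ *kept* if $d_H(Q,Q')\le\frac65(s_Q^2+s_{Q'}^2)$. Markov's inequality for $d_H-d_G$ shows that each edge is kept with probability at least $1-5\eta$.

**Lemma 4.5.** *The graph $H$ together with all kept edges has treewidth $(\log n/\varepsilon)^{O(1)}$.*

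**Proof.** The *territory* of a cell $Q$ consists of the vertices of $H$ within distance $\frac65s_Q^2$ of $Q$. It is connected in $H$.

Let $Q,Q'$ be distinct nonadjacent cells with $s_Q\ge s_{Q'}$. A path between them in $G$ has an inner vertex of side at least $s_Q/2$. Hence

$$d_H(Q,Q')\ge\tfrac32s_Q^2+s_{Q'}^2\ge\tfrac54(s_Q^2+s_{Q'}^2),$$

and their territories are disjoint. Since $G$ has no 5-clique, each vertex of $H$ lies in at most four territories.

In a tree decomposition of $H$, add each cell to every bag that meets its territory. The result is a tree decomposition with bags at most five times as large. If $QQ'$ is kept, the two territories cover the vertices of a shortest path from $Q$ to $Q'$ in $H$. Some bag then meets both territories, and so contains $Q$ and $Q'$. □

For every integer point $z$ of the square, fix a cell $Q_z$ containing it. We build a flow network with uncapacitated arcs.

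1. Each $p\in P$ has a source that supplies one unit. Each integer point $z$ of the square has a sink that absorbs either nothing or at least $k$ units.
2. Each edge of $H$ can be used in both directions at $M$ times its length. There are arcs $p\to Q_p$ of cost $Ms_{Q_p}^2$ and arcs $Q_z\to z$ of cost 0.
3. For each power of two $D\in[1,8\Delta]$ and each $x\in\varepsilon D\,\mathbb Z^2$, take the cells of side at most $D$ that meet $B(x,2D)$. Each component that the kept edges induce on these cells gives a new node, called a *station*. If $Q_p$ is in the component, there is an arc from $p$ to the station of cost $(1+1/\varepsilon)|p-x|^2$. If $Q_z$ is in the component, there is an arc from the station to $z$ of cost $(1+\varepsilon)|x-z|^2$.

**Lemma 4.6.** *A minimum-cost integral flow can be found in time $n^{(\log n/\varepsilon)^{O(1)}}$.*

**Proof.** Each cell belongs to the components of $O(\varepsilon^{-2}\log n)$ stations. In the decomposition of Lemma 4.5, add each station to all bags containing one of its cells. These bags form a subtree, because the cells are connected by kept edges. All neighbors of a source or sink now lie in any bag containing its cell, so it can be placed in a new leaf bag. The network thus has treewidth $\omega=(\log n/\varepsilon)^{O(1)}$. A decomposition of width $O(\omega)$ can be computed in time $2^{O(\omega)}n^{O(1)}$ [8, Chapter 7].

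Some optimal flow is acyclic, and so sends at most $n$ units through each node. Run a dynamic program that introduces arcs one at a time and guesses their flow. For each node in the current bag, store its net inflow so far, an integer in $[-n,n]$. Check the condition of a node when it leaves the bag. There are $n^{O(\omega)}$ states per bag. □

**Lemma 4.7.** *The expected minimum cost of a flow is at most $(1+O(\varepsilon))OPT+O(n/\varepsilon)$.*

**Proof.** For each optimal cluster with mean $c$, choose an integer point $z$ nearest to $c$ and send the whole cluster to $z$. This satisfies the sinks.

For a point $p$ of the cluster, let $D_p$ be the least power of two that is at least $|p-c|+\rho(p)$. Choose $x\in\varepsilon D_p\mathbb Z^2$ within $\varepsilon D_p$ of $p$. The polygonal line from $p$ through $c$ to $z$ lies in $B(x,2D_p)$. It meets $O(\log^2n)$ cells by Lemmas 4.4 and 4.2, and their sides are at most $D_p$ by (4). These cells contain a path $\pi$ of $G$ from $Q_p$ to $Q_z$, of length $\Lambda=O(D_p^2\log^2n)$.

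If all edges of $\pi$ are kept, send $p$ through the station for $D_p$ and $x$ whose component contains $\pi$. The cost is at most

$$(1+1/\varepsilon)\varepsilon^2D_p^2+(1+\varepsilon)(|p-c|+\varepsilon D_p+1)^2=|p-c|^2+O(\varepsilon D_p^2+1/\varepsilon).$$

Otherwise, which happens with probability $O(\eta\log^2n)$, send $p$ through $H$. This costs at most $M(D_p^2+\Lambda+\xi)$, where $\xi$ is the sum of $d_H-d_G$ over the edges of $\pi$. We have $\xi\ge0$ and $\mathbb E\,\xi\le\eta\Lambda$. So this case contributes $O(M\eta D_p^2\log^4n)=O(\varepsilon D_p^2)$ in expectation.

Finally, $\sum_pD_p^2=O(OPT+n)$ by (3). □

### 4.4 Solving the CDC Problem

Decompose an optimal flow into paths, and let $\sigma(p)$ be the sink reached by $p$. Let $U$ be the set of points sent through $H$. Put

$$J=\sum_{p\notin U}|p-\sigma(p)|^2,\qquad \tau_p=s_{Q_p}^2+d_G(Q_p,Q_{\sigma(p)}),\qquad T=\sum_{p\in U}\tau_p .$$

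Since $(a+b)^2\le(1+1/\varepsilon)a^2+(1+\varepsilon)b^2$, the flow costs at least $J+MT$. We cannot simply output $\sigma$, because $|p-\sigma(p)|^2$ may be far larger than $M\tau_p$. The next lemma repairs it.

**Lemma 4.8.** *For a suitable absolute constant in $M$, a feasible partition of cost at most $e^\varepsilon(J+MT+1)$ can be computed from $\sigma$ and $U$ in polynomial time.*

**Proof.** Put $N=25n\Delta^2$, $\kappa=kN$ and $\alpha=\varepsilon/(1+\ln N)$. For $1\le j\le N$, let $X_j$ contain $N$ copies of each $p\in P$. If $p\notin U$, they all lie at $p$. If $p\in U$, then $j$ copies lie at $p$ and $N-j$ lie at $\sigma(p)$.

We compute a stable clustering of each $X_j$ with size bound $\kappa$, and denote its cost by $g_j$. For $X_1$, assign all copies of $p$ to $\sigma(p)$ and stabilize. This gives $g_1\le NJ+2n\Delta^2\le N(J+1)$. To pass from $X_j$ to $X_{j+1}$, assign $X_{j+1}$ optimally to the current means under the size bound, and stabilize. We show that

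$$g_{j+1}\le\Big(1+\frac{\alpha}{N-j}\Big)g_j+O\Big(\frac{N\log n}{\alpha j}\Big)T \tag{5}$$

by exhibiting one such assignment.

*Discs with anchors.* Put $K=33N/j$. Let $R(x)$ be the least $R\ge1$ such that $B(x,R)$ contains at least $Kk$ points of $P$, or $\infty$ if there is none. Every point of $P$ has at least $j$ copies at its own location. So if $R(x)$ is finite, $B(x,R(x))$ has at least $\kappa$ anchors by Lemma 4.3. In all cases, Lemma 4.2 shows that $B(x,R(x)/4)$ meets at most $\lambda=O(K\log n)$ cells.

*Cutting a route into pieces.* For $p\in U$, take a shortest path in $G$ from $Q_p$ to $Q_{\sigma(p)}$. Draw a polygonal line from $p$ to $\sigma(p)$ with one segment in each cell of this path. The squared segment lengths sum to at most $2\tau_p$. As $s_Q\le4s_Q^2$ and the cells have total area $\Delta^2$, the line has length at most $6\Delta^2$.

Start at $x_0=p$. Let $x_{i+1}$ be the first later point of the line at distance $R(x_i)/4$ from $x_i$. When there is none, put $m=i$ and $x_{m+1}=\sigma(p)$. Write $r_i=|x_i-x_{i+1}|$. For $i<m$ we have $r_i=R(x_i)/4\ge1/4$, so $m\le24\Delta^2$.

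The piece from $x_i$ to $x_{i+1}$ lies in $B(x_i,R(x_i)/4)$, so it has at most $\lambda$ segments. Cutting segments only lowers their sum of squared lengths. The Cauchy–Schwarz inequality therefore gives

$$\sum_{i=0}^mr_i^2\le2\lambda\tau_p. \tag{6}$$

*Shifting along the route.* Let $w_m$ be a copy of $p$ at $\sigma(p)$ whose distance $u_p$ to its cluster mean is smallest. Then $\sum_{p\in U}u_p^2\le g_j/(N-j)$. For $i<m$, choose an anchor $w_i$ of $B(x_i,4r_i)$. The mean of its cluster is within $52r_i$ of $x_i$. Over all $p\in U$ we choose at most $25n\Delta^2\le\kappa$ elements, so we can make them all distinct.

Put a new copy at $p$ in the place of $w_0$. Put each $w_{i-1}$ in the place of $w_i$ for $1\le i\le m$, and delete $w_m$. Doing this for every $p\in U$ produces $X_{j+1}$ and preserves all cluster sizes.

Set $r_{-1}=0$. The element replacing $w_i$ is within $5r_{i-1}$ of $x_i$. Its distance to its new center is therefore at most $5r_{i-1}+52r_i$ if $i<m$, and at most $5r_{m-1}+r_m+u_p$ if $i=m$. The deleted copy paid $u_p^2$. So the increase due to $p$ is at most

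$$\alpha u_p^2+O(1/\alpha)\sum_{i=0}^mr_i^2 .$$

Summing over $U$ and using (6) proves (5).

*Rounding.* Both $\sum_{j<N}1/j$ and $\sum_{j<N}1/(N-j)$ are at most $1+\ln N=O(\log n)$. Iterating (5) gives

$$g_N/N\le e^\varepsilon\big(J+1+O(\varepsilon^{-1}\log^3n)\,T\big).$$

The implied constant is absolute, and we take it as the constant in $M$.

The multiset $X_N$ consists of $N$ copies of $P$. Its clustering gives a fractional assignment of $P$ to the final means, of cost $g_N/N$, in which each mean receives at least $k$. By integrality of the transportation problem, we can compute an integral assignment that is no more expensive. There are $N$ rounds, each taking polynomial time. □

### 4.5 Guarantee and Runtime Analysis

**Proof of Theorem 4.1.** The output of Lemma 4.8 is always feasible. By Lemmas 4.7 and 4.8, its expected cost is at most $(1+O(\varepsilon))OPT+O(n^2)$, as required in Section 4.1. Every step takes polynomial time except the flow computation, which is bounded by Lemma 4.6. □

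### 4.6 Discussion

The output never costs less than $OPT$. By Markov's inequality it is a $(1+2\varepsilon)$-approximation with probability at least $1/2$, and repetition raises this probability.

The same algorithm gives expected ratio $2(1+\varepsilon)$ for medoids. Indeed, averaging (1) over $z\in C$ shows that the medoid cost of a cluster lies between its mean cost and twice that. We do not obtain ratio $1+\varepsilon$ for medoids, because Lemma 4.3 uses the fact that centers are means.

## 5. CONCLUSION

Both CDC constraints were known to cause NP-hardness in the plane. We have shown that a variance constraint causes it already on the line, where it also limits approximation. For a significance constraint with means, the planar problem has a randomized QPTAS for every size bound.

Three questions remain. Can the planar scheme be made to run in polynomial time? Does it extend to medoids? Does the variance problem with means have an approximation scheme on the line with running time $n^{f(\varepsilon)}$?
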